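\documentclass[conference]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\cS}{{\cal S}}
\newcommand{\Dlo}{\underline{\Delta}}
\newcommand{\Dhi}{\overline{\Delta}}
\newcommand{\Istr}{I_{\rm str}}
\newcommand{\Isem}{I_{\rm sem}}
\newcommand{\Vstr}{V_{\rm str}}
\newcommand{\Vsem}{V_{\rm sem}}

\begin{document}

\title{A Converse for Simultaneous Soft Covering and Applications to the Binary Wiretap Channel II}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cuff's stronger soft-covering lemma lets one random codebook meet exponentially many constraints. We ask whether a designed codebook can do better when every $\alpha n$ of $n$ bits must look uniform. At rate $\alpha+\Delta$, with $\Delta$ below an explicit constant, it cannot: the least relative entropy is $2^{-n\Delta}$ up to polynomial factors. At the same distance $\Delta$ below the capacity of the noiseless binary wiretap channel II, the best secrecy exponent is then $\Delta$, both for mutual information and for total variation averaged over messages. This is exact for codes whose transmitted word is nearly uniform on its support, and holds for all codes up to a factor $1+o(1)$ as $\Delta\to0$. For semantic security in total variation, a decision-tree code beats the i.i.d.\ codebook at every rate below capacity. Even so, for small $\alpha$ and an explicit range of rates, no code reaches the exponent available under strong secrecy.
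\end{abstract}

\section{Claim}

Fix $0<\alpha<1$ and put $k=\lfloor\alpha n\rfloor$. A $k$-element set $B\subseteq\{1,\dots,n\}$, called a \emph{pattern}, defines a channel that takes $x\in\{0,1\}^n$ and reveals the bits $x_B$. For an input distribution $P$, let $P_B$ be the output distribution. Logarithms are base two, $h$ is the binary entropy function, and $d(\cdot,\cdot)$ is relative entropy.

Cuff \cite{cuff15} proved that a random codebook fails to soft-cover only with doubly-exponentially small probability. A single codebook of any rate $R>\alpha$ can therefore make $P_B$ exponentially close to uniform for all patterns at once. This is the step that provides secrecy in the wiretap channel II \cite{ozarow-wyner,cuff15,gcp}. It leaves open how much closer a well-designed codebook could come.

For one memoryless channel, the exact exponent of the random ensemble is found in \cite{ptm} for relative entropy and in \cite{yagli-cuff} for total variation, and \cite{hpw} studies optimized codebooks. These results give no converse here. Any one pattern is covered perfectly by $2^k$ codewords. If $\alpha<1/2$ and $R>h(\alpha)$, the dual of a Gilbert--Varshamov code even covers all patterns perfectly. So a converse must play the patterns against each other, and it cannot hold at all rates. The closest tools are Rao's bound \cite{rao}, Delsarte's method \cite{delsarte}, and the related bounds on almost $k$-wise independence \cite{alon} and on binomial moments of codes \cite{ashikhmin-barg}; see also \cite{pathegama-barg} for R\'enyi leakage of order two. These tools control quadratic quantities such as $\chi^2$-divergence. That alone does not give a matching lower bound on relative entropy, because rare, large likelihood ratios can dominate $\chi^2$.

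We show that the random codebook is nevertheless optimal on an interval of rates. The main new tool is a third-moment inequality for random marginals, Lemma~\ref{lem:third}, which controls those large ratios.

To specify the interval, for $0<\gamma<1$ let $\rho=\rho(\gamma)<1/2$ solve $4\rho(1-\rho)=\gamma$, and define
\begin{align}
\Dhi(\gamma)&\triangleq\frac{1-\alpha}{1-\gamma}\,\big(h(\rho)-\gamma\big),\\
\Delta_0&\triangleq\Dhi(\gamma_0),\qquad \gamma_0\triangleq\min\{\alpha,1/31\}.
\end{align}
We check below that $\Delta_0>\min\{\alpha,(1-\alpha)/30\}$. Implied constants may depend on $\alpha$ and the rate, but never on the code.

\begin{theorem}\label{thm:cover}
Let $R=\alpha+\Delta$ with $0<\Delta<\Delta_0$. Let $P$ be any distribution on $\{0,1\}^n$ that gives probability at least $1/2$ to a set of at most $2^{nR}$ words. Then, for a uniformly random pattern $B$,
\begin{align}
\E\,d(P_B,\Unif)=\Omega(n^{-4})\,2^{-n\Delta},
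\end{align}
and the same lower bound holds for total variation. On the other hand, the distribution induced by $\lfloor2^{nR}\rfloor$ i.i.d.\ uniform codewords satisfies, with probability tending to one,
\begin{align}
\max_B\, d(P_B,\Unif)=O(n)\,2^{-n\Delta}.
\end{align}
\end{theorem}

The proof conditions on all but $j$ of the observed bits. What remains is a cube $\{0,1\}^b$, with $b=n-k+j$, in which a uniformly random $j$-element set $J$ is observed. Lemmas~\ref{lem:test} and~\ref{lem:second} bound the second moment of the covering error from below, Lemma~\ref{lem:third} bounds its third moment from above, and Lemma~\ref{lem:main} combines them.

For real functions on $\{0,1\}^b$, inner products $\langle f,g\rangle$ and convolutions $f*g$ use counting measure. Let $\chi_U(x)=(-1)^{\sum_{i\in U}x_i}$ and $\hat f(U)=\langle f,\chi_U\rangle$, and let $f_J(z)=\sum_{x:x_J=z}f(x)$. A fixed set of size $u$ lies in $J$ with probability $p_u=\binom ju/\binom bu$. Parseval's identity gives
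\begin{align}
\Psi(f)\triangleq\E\sum_z f_J(z)^2=2^{-j}\sum_U p_{|U|}\hat f(U)^2. \label{eq:psi}
\end{align}

Let $T,T'$ be independent uniform $r$-element subsets of $\{1,\dots,b\}$, and define the kernel
\begin{align}
q(x)\triangleq\big(\E\,\chi_T(x)\big)^2=\E\,\chi_{T\triangle T'}(x).
\end{align}
Squared kernels of this kind go back to the linear programming proof of Rao's bound \cite{delsarte}. We have $q\ge0$, $q(0)=1$, and
\begin{align}
\sum_xq(x)=\frac{2^b}{\binom br},\qquad
\langle f,q*f\rangle=\E\,\hat f(T\triangle T')^2. \label{eq:kernel}
\end{align}

\begin{lemma}\label{lem:test}
Let $P,Q$ be nonnegative measures on $\{0,1\}^b$ and let $f=P-Q$. For every set $\cS$,
\begin{align}
\big[P(\cS)-\langle Q,q*\mathbf1_{\cS}\rangle\big]_+^2\le|\cS|\,\langle f,q*f\rangle.
\end{align}
\end{lemma}

\begin{proof}
We use the equilibrium measure of potential theory. Minimize $\frac12\langle\mu,q*\mu\rangle-\sum_x\mu(x)$ over $\mu\ge0$ supported on $\cS$. The minimum is attained because $\langle\mu,q*\mu\rangle\ge\sum_x\mu(x)^2$. At a minimizer, $q*\mu\ge1$ on $\cS$, with equality wherever $\mu>0$. Since $\mu\le q*\mu$, we get $\mu\le\mathbf1_{\cS}$. Thus
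\begin{align*}
\mathbf1_{\cS}\le q*\mu\le q*\mathbf1_{\cS},\quad
\langle\mu,q*\mu\rangle=\sum_x\mu(x)\le|\cS|.
\end{align*}
The first relation gives $P(\cS)-\langle Q,q*\mathbf1_{\cS}\rangle\le\langle f,q*\mu\rangle$. Apply the Cauchy--Schwarz inequality to the positive semidefinite form in \eqref{eq:kernel}.
\end{proof}

We now choose $r$ so that $|T\triangle T'|$ is about $j/2$, which is the typical size of a subset of $J$.

\begin{lemma}\label{lem:second}
Let $j\le b/2$ be a positive multiple of four. Let $r$ be the largest integer with $r\le b/2$ and $4r(b-r)\le jb$. Then every real $f$ satisfies
\begin{align}
\langle f,q*f\rangle\le K\,\Psi(f),\qquad K\triangleq4(j+1)^2.
\end{align}
\end{lemma}

\begin{proof}
Put $j^*=4r(b-r)/b$. Raising $r$ by one raises this expression by less than four, so $j-4<j^*\le j$. Also $2r\le j^*\le4r$, so $j/4\le r\le j/2$. Define the probability mass functions
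\begin{align*}
c_s=\frac{\binom rs\binom{b-r}s}{\binom br},\qquad
t_s=\frac{\binom{j/2}s^2}{\binom j{j/2}}.
\end{align*}
The set $T\triangle T'$ has size $2s$ with probability $c_s$ and is uniform given its size. By \eqref{eq:psi} and \eqref{eq:kernel}, it suffices to show that $c_s\le K2^{-j}\binom j{2s}$.

For $0\le s<r$,
\begin{align*}
\frac{c_{s+1}/t_{s+1}}{c_s/t_s}
&=\frac{4(r-s)(b-r-s)}{(j-2s)^2}\\
&=\frac{b(j^*-4s)+4s^2}{j(j-4s)+4s^2}.
\end{align*}
This is at most one when $4s\ge j$. It is at least one when $4s\le j-8$, since then $j^*-4s\ge(j-4s)/2$, and $b\ge2j$. Hence $c_s/t_s$ is largest at $s=j/4$ or $s=j/4-1$. The mode of $t$ is $j/4$, so $t_{j/4}\ge1/(j+1)$, and $t_{j/4-1}\ge t_{j/4}/4$. It follows that $c_s\le4(j+1)t_s$ for all $s$. Finally, $\binom{j/2}s^2\le\binom j{2s}$ and $\binom j{j/2}\ge2^j/(j+1)$.
\end{proof}

For each fixed $J$, trivially $\sum_zf_J^3\le(\sum_zf_J^2)^{3/2}$. The next lemma moves the average over $J$ inside the power, against the direction of Jensen's inequality. It does so for the signed third moment, which is all that we need.

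\begin{lemma}\label{lem:third}
For $j<b$ and every real $f$,
\begin{align}
\Big|\E\sum_zf_J(z)^3\Big|\le G\,\Psi(f)^{3/2},
\end{align}
where $G\triangleq(j+1)^3(1-j/b)^{-j/2}$.
\end{lemma}

\begin{proof}
Expand $f_J=2^{-j}\sum_{U\subseteq J}\hat f(U)\chi_U$. A triple $(U_1,U_2,U_3)$ survives the sum over $z$ only if each coordinate lies in none or two of the sets. Equivalently,
\begin{align*}
U_1=T_2\cup T_3,\quad U_2=T_3\cup T_1,\quad U_3=T_1\cup T_2
\end{align*}
for unique disjoint sets $T_1,T_2,T_3$. Write $t_i=|T_i|$, $t=t_1+t_2+t_3$, and $u_i=t-t_i$. Then
\begin{align}
\E\sum_zf_J^3=2^{-2j}\sum_{T_1,T_2,T_3}p_t\,\hat f(U_1)\hat f(U_2)\hat f(U_3). \label{eq:cubic}
\end{align}

Fix one of the at most $(j+1)^3$ choices of sizes with $t\le j$. Let the matrix $A_3$ have entry $\hat f(T_1\cup T_2)$ at $(T_1,T_2)$ if these sets are disjoint, and zero otherwise. Define $A_1$ and $A_2$ cyclically. The sum of the products in \eqref{eq:cubic} over sets of these sizes is $\operatorname{tr}(A_3A_1A_2)$. Its magnitude is at most the product of the three Frobenius norms, which is a form of the Loomis--Whitney inequality \cite{loomis-whitney}. By \eqref{eq:psi},
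\begin{align*}
\|A_3\|_F^2\le\binom{u_3}{t_1}\frac{2^j\Psi(f)}{p_{u_3}}
=\frac{(b)_{u_3}\,2^j\Psi(f)}{t_1!\,t_2!\,\binom j{u_3}},
\end{align*}
where $(b)_u=b(b-1)\cdots(b-u+1)$, and similarly for $A_1,A_2$. Let $W=(j)_t/(t_1!\,t_2!\,t_3!)$. These sizes contribute to \eqref{eq:cubic} at most
\begin{align}
2^{-j/2}\,\Psi(f)^{3/2}\cdot
\frac{W}{\sqrt{\prod_i\binom j{u_i}}}\cdot
\frac{\sqrt{\prod_i(b)_{u_i}}}{(b)_t} \label{eq:factors}
\end{align}
in magnitude.

The number $W\le4^j$ counts the triples of these sizes inside a fixed $j$-element set. Any two of the $U_i$ determine the triple, so $W$ is at most the product of any two of the $\binom j{u_i}$. Therefore $\prod_i\binom j{u_i}\ge W^{3/2}$, and the first fraction in \eqref{eq:factors} is at most $W^{1/4}\le2^{j/2}$.

Since $u_1+u_2+u_3=2t$, the second fraction is at most $b^t/(b)_t\le b^j/(b)_j$. Pairing the factors of $(b)_j$ from opposite ends gives $(b)_j\ge(b(b-j))^{j/2}$, which completes the proof.
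\end{proof}

Next we set the parameters. Let
\begin{align}
\Dlo(\gamma)\triangleq\frac{1-\alpha}{1-\gamma}\,\gamma\log\frac2{1-\gamma}.
\end{align}
Call $\gamma\in(0,\gamma_0]$ \emph{admissible} for $\Delta$ if $\Dlo(\gamma)\le\Delta<\Dhi(\gamma)$. When $\gamma\le1/31$ we have $\rho<1/120$ and $\log\frac2{1-\gamma}<1.05$, whereas
\begin{align}
h(\rho)\ge\rho(1-\rho)\log\frac e\rho=\frac\gamma4\log\frac e\rho>2.08\,\gamma. \label{eq:entropy}
\end{align}
Thus $\Dlo<\Dhi$ on $(0,\gamma_0]$. In particular,
\begin{align*}
\Delta_0>\Dlo(\gamma_0)>\min\{\alpha,(1-\alpha)/30\}.
\end{align*}
Every $\Delta\in(0,\Delta_0)$ has an admissible $\gamma$: take $\gamma_0$ if $\Delta\ge\Dlo(\gamma_0)$, and otherwise solve $\Dlo(\gamma)=\Delta$.

Given an admissible $\gamma$, let $j$ be the largest multiple of four not exceeding $\min\{k,\frac\gamma{1-\gamma}(n-k)\}$. Let $b=n-k+j$, let $r$ be as in Lemma~\ref{lem:second}, and put
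\begin{align}
N\triangleq2^{n\Delta+j+1}.
\end{align}
Because $\gamma\le\alpha$, we have $b=\frac{1-\alpha}{1-\gamma}n+O(1)$, $j=\gamma b+O(1)$, and $r=\rho b+O(1)$. The two halves of admissibility become
\begin{align}
N\Big/\binom br&=2^{n(\Delta-\Dhi(\gamma))+O(\log n)}\to0, \label{eq:adm1}\\
G\sqrt{KN}&=O(n^4)\,2^{n(\Delta+\Dlo(\gamma))/2}=O(n^4)\,2^{n\Delta}. \label{eq:adm2}
\end{align}

We treat both metrics together through the triangular discrimination $\tau(P,Q)=\sum(P-Q)^2/(P+Q)$, with $0/0=0$. It satisfies the standard bounds (see \cite{topsoe})
\begin{align}
\tau(P,Q)\le2\|P-Q\|_{TV},\qquad\tau(P,Q)\le2\,d(P,Q). \label{eq:tau}
\end{align}

\begin{lemma}\label{lem:main}
Let $\gamma$ be admissible for $\Delta$, with parameters as above. Let $P,Q$ be distributions of a pair $(Y,Z)$, where $Y$ has finite range and $Z\in\{0,1\}^b$. Write $P^y=P(y,\cdot)$ and $Q^y=Q(y,\cdot)$ for their unnormalized slices. Suppose sets $\cS_y\subseteq\{0,1\}^b$ satisfy
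\begin{align}
\textstyle\sum_yP^y(\cS_y)&\ge1/2, \label{eq:a}\\
\textstyle\sum_yQ_Y(y)\,|\cS_y|&\le N, \label{eq:b}\\
\textstyle\sum_y\langle Q^y,q*\mathbf1_{\cS_y}\rangle&\le N\big/\tbinom br. \label{eq:c}
\end{align}
Put $\lambda_y=\max_{J,z}Q^y_J(z)$ and $\Lambda=\sum_y\lambda_y|\cS_y|$. Then
\begin{align}
\E\,\tau(P_{YZ_J},Q_{YZ_J})\ge\frac{\Omega(n^{-4})}{\max\{\Lambda,2^{n\Delta}\}},
\end{align}
with constants depending only on $\alpha,\Delta,\gamma$.
\end{lemma}

\begin{proof}
The left side is $\bar\tau=\sum_y\tau_y$, where $\tau_y=\E\,\tau(P^y_J,Q^y_J)$. We may assume that $\bar\tau\le1/8$.

Call $y$ good if $|\cS_y|\le24N$. By \eqref{eq:b}, the other values have $Q$-probability at most $1/24$. The pointwise inequality $(u-v)^2/(u+v)\ge u-3v$ shows that their $P$-probability is at most $3/24+\bar\tau\le1/4$. Define
\begin{align*}
e_y=\big[P^y(\cS_y)-\langle Q^y,q*\mathbf1_{\cS_y}\rangle\big]_+.
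\end{align*}
By \eqref{eq:adm1}, \eqref{eq:a}, and \eqref{eq:c}, the sum of $e_y$ over good $y$ lies in $[1/8,1]$ for large $n$.

Fix a good $y$ with $e_y>0$, and let $f=P^y-Q^y$. Lemmas~\ref{lem:test} and~\ref{lem:second} give $\Psi(f)\ge e_y^2/(K|\cS_y|)$. Since $P^y_J+Q^y_J=2Q^y_J+f_J$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:third} give
\begin{align*}
\Psi(f)^2&\le\tau_y\;\E\sum_zf_J^2\,(2Q^y_J+f_J)\\
&\le\tau_y\big(2\lambda_y\Psi(f)+G\,\Psi(f)^{3/2}\big).
\end{align*}
The function $\Psi/(2\lambda_y+G\sqrt\Psi)$ increases with $\Psi$, so
\begin{align*}
\tau_y\ge\frac{e_y^2}{2K\lambda_y|\cS_y|+Ge_y\sqrt{24KN}}.
\end{align*}
Summing over these $y$ and using Cauchy--Schwarz once more,
\begin{align*}
\bar\tau\ge\frac{1/64}{2K\Lambda+G\sqrt{24KN}}.
\end{align*}
The claim follows from \eqref{eq:adm2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Let $P(\cS)\ge1/2$ with $|\cS|\le2^{nR}$, and take an admissible $\gamma$. Fix a set $A$ of $k-j$ coordinates. Apply Lemma~\ref{lem:main} with $Y=X_A$, $Z=X_{A^c}$, $Q$ uniform, and $\cS_y$ the slices of $\cS$. The sum in \eqref{eq:b} is $2^{j-k}|\cS|\le N$. By \eqref{eq:kernel}, the sum in \eqref{eq:c} is that same number divided by $\binom br$. Also $\Lambda=2^{-k}|\cS|\le2^{n\Delta+1}$. When $A$ is uniform, $A\cup J$ is a uniform pattern. Averaging over $A$ and using \eqref{eq:tau} proves the lower bounds.

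The upper bound is the Chernoff argument of \cite{cuff15}, applied to both tails. For each $(B,z)$, the number of codewords with $x_B=z$ is binomial with mean $\nu=\Theta(2^{n\Delta})$. With $\eta=\sqrt{9n/\nu}$, it falls outside $(1\pm\eta)\nu$ with probability at most $2e^{-3n}$ for large $n$. There are at most $4^n$ pairs $(B,z)$. When none of them fails, $d(P_B,\Unif)\le\chi^2(P_B,\Unif)\log e\le\eta^2\log e$.
\end{proof}

Note: Take $P$ uniform on the dual of a binary linear code with at most $n(\alpha+\Delta)$ parity checks, where $0<\Delta<\Delta_0$. Then $P_B$ is uniform exactly when the code can correct the erasure of $B$. So every such code fails on a fraction $\Omega(n^{-4})2^{-n\Delta}$ of the patterns of exactly $k$ erasures.

\section{Applications}

Consider the binary wiretap channel II with a noiseless main channel \cite{ozarow-wyner}. A stochastic encoder maps one of $L=2^{\lceil nR_s\rceil}$ messages $M$ to a word $X\in\{0,1\}^n$. The receiver decodes from $X$, while the eavesdropper chooses a pattern $B$ and sees $X_B$. The secrecy capacity is $1-\alpha$, and we write
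\begin{align}
R_s=1-\alpha-\Delta,\qquad0<\Delta<1-\alpha.
\end{align}
The eavesdropper's view is no longer required to look uniform.

Strong secrecy takes $M$ to be uniform, as we do unless stated otherwise. Semantic security takes the worst case \cite{btv}. Each can be measured in two ways:
\begin{align*}
\Istr&=\max_B\,I(M;X_B),\\
\Isem&=\max_B\max_{P_M}\,I(M;X_B),\\
\Vstr&=\max_B\,\|P_{MX_B}-P_MP_{X_B}\|_{TV},\\
\Vsem&=\max_{B,m,m'}\|P_{X_B|M=m}-P_{X_B|M=m'}\|_{TV}.
\end{align*}
The \emph{optimal exponent} of a leakage measure is the supremum of $\liminf-\frac1n\log(\text{leakage})$ over sequences of codes with vanishing average error probability.

The constructions below use a simple tail bound. If $S$ is a sum of independent indicators with $\E S\le\nu$, then $\E\,2^S\le4^\nu$, and hence
\begin{align}
\mathbf P(S>2\nu+n+3)\le2^{-n-3}. \label{eq:tail}
\end{align}

\subsection{Secrecy Exponent of Wiretap Channel II}

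Let $F=|\operatorname{supp}P_X|\cdot\max_xP_X(x)\ge1$, and call a sequence of codes \emph{nearly flat} if $F=2^{o(n)}$. An encoder that maps the message and a uniform random index to a word, at most $g$-to-one, has $F\le g$. Thus coset codes and all codebooks of distinct words split into equal bins have $F=1$.

An i.i.d.\ codebook of rate $\alpha+\Delta$ covers with total variation exponent only $\Delta/2$ \cite{yagli-cuff}. Under strong secrecy this can be doubled, and near capacity the doubled value is the limit.

\begin{theorem}\label{thm:wiretap}
Fix $0<\alpha<1$. The following hold for each of $\Istr$, $\Isem$, and $\Vstr$.
\begin{enumerate}
\item Nearly flat codes achieve the exponent $\min\{\Delta,R_s\}$.
\item If $\Delta<\Delta_0$, every code with average error at most $1/2$ has leakage $\Omega(n^{-4})F^{-1}2^{-n\Delta}$. In this range the optimal exponent among nearly flat codes is exactly $\Delta$.
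\item For all sufficiently small $\Delta$, the optimal exponent among all codes lies between $\Delta$ and $\Delta+6\Delta/\log(1/\Delta)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For mutual information, label each word with an independent uniform message, and encode $m$ by a uniform word with label $m$. For each $(m,B,z)$, the number of words with label $m$ and $x_B=z$ is binomial with mean $\nu=2^{n-k}/L=\Theta(2^{n\Delta})$. There are at most $8^n$ such counts. As in the proof of Theorem~\ref{thm:cover}, some labeling puts them all within $(1\pm\eta)\nu$. This code has zero error and $F\le2$, and
\begin{align*}
\Istr\le\Isem\le\max_{m,B}d(P_{X_B|M=m},\Unif)=O(n)\,2^{-n\Delta}.
\end{align*}

For $\Vstr$ we modify coset coding \cite{ozarow-wyner} so that each message has its own subspace. Let $t=\lfloor n-\log L-\log n\rfloor$. Draw independent uniform $t$-dimensional affine subspaces ${\cal C}_m\subseteq\mathbb F_2^n$, and encode $m$ by a uniform word of ${\cal C}_m$. Decode to the first subspace that contains the word. The expected error is at most $L2^{t-n}\le1/n$, so the error is at most $2/n$ with probability at least $1/2$. By \eqref{eq:tail}, with probability at least $7/8$ no word lies in more than $n+5$ subspaces, which gives $F\le n+5$.

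Given $m$, the view $X_B$ is exactly uniform unless some nonzero parity supported in $B$ is constant on ${\cal C}_m$. This has probability at most $2^{k-t}$, independently across messages. By \eqref{eq:tail}, with probability at least $7/8$ the fraction of such messages is at most $\epsilon=2^{k-t+1}+(n+3)/L$ for every $B$. Some code has all three properties, and it satisfies $\Vstr\le2\epsilon$. This proves the first statement.

For the converses, take an admissible $\gamma$ and fix a set $A$ of $k-j$ coordinates. Apply Lemma~\ref{lem:main} with
\begin{align*}
Y=(M,X_A),\quad Z=X_{A^c},\quad P=P_{MX},\quad Q=P_MP_X.
\end{align*}
For $y=(m,v)$, let $\cS_y$ consist of the $z$ such that the word $(v,z)$ is in the support of $P_X$ and is decoded as $m$. Then \eqref{eq:a} is the assumption on the error. For each $v$ the sets $\cS_{(m,v)}$ are disjoint. So the sum in \eqref{eq:b} is at most $2^b/L\le N$, and by \eqref{eq:kernel} the sum in \eqref{eq:c} is at most $2^b/(L\binom br)$.

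Each $\lambda_y$ is at most $L^{-1}2^{n-k}\max_xP_X(x)$, and $\sum_y|\cS_y|\le|\operatorname{supp}P_X|$. Hence $\Lambda\le F2^{n\Delta+1}$. Lemma~\ref{lem:main} and \eqref{eq:tau} now give the bound in the second statement. It matches the first statement, because $\Delta_0\le\frac{31}{30}h(\frac1{120})(1-\alpha)<\frac12(1-\alpha)$ implies $\Delta<R_s$.

For an arbitrary code, $\lambda_y\le Q_Y(y)$ gives $\Lambda\le N$. Its exponent is therefore at most $\Delta+(1-\alpha)\gamma/(1-\gamma)$ for any admissible $\gamma$. Choose
\begin{align*}
\gamma=\frac{5\Delta}{(1-\alpha)\log(1/\Delta)}.
\end{align*}
For small $\Delta$ we have $\rho\le\gamma\le\min\{\gamma_0,\Delta\}$ and $\Dlo(\gamma)\le\Delta$. By \eqref{eq:entropy}, also $\Dhi(\gamma)\ge(1-\alpha)\gamma(\frac14\log\frac1\Delta-1)>\Delta$. So $\gamma$ is admissible, and the third statement follows.
\end{proof}

\subsection{Semantic Security}

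A main use of the lemma in \cite{cuff15} is to upgrade strong secrecy to semantic security without loss of rate. With one fixed channel to the eavesdropper, the upgrade costs no exponent either, since it suffices to discard the worse half of the messages. In the wiretap channel II, each pattern can have its own bad messages, and that argument is unavailable. (The two notions are compared at the level of capacity, for general families of channels, in \cite{boche}.)

In the ranges where Theorem~\ref{thm:wiretap} is tight, the upgrade is still free for mutual information. For total variation it can have a cost, although the exponent $\Delta/2$ of the i.i.d.\ codebook can always be improved. Our construction lets part of the transmitted word select the linear map applied to the rest. Seeds carried by the word itself appear in \cite{grs} and \cite{lin}. Here a decision tree scatters the seed, so that no pattern can avoid it for most words. The seed bits that the eavesdropper reads then use up part of its budget.

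\begin{theorem}\label{thm:semantic}
For all $0<\alpha<1$ and $0<R_s<1-\alpha$, there are codes with zero error and $F=1$ whose exponent of $\Vsem$ is at least
\begin{align}
\frac{\Delta}{\log(4-2\alpha)}>\frac\Delta2. \label{eq:tree}
\end{align}
If $R_s>1-h(\alpha/2)$, the optimal exponent of $\Vsem$ among all codes is at most $(1-R_s)/2$. Consequently, whenever
\begin{align}
\max\{1-h(\alpha/2),\,1/3\}<R_s<1-2\alpha, \label{eq:gap}
\end{align}
the optimal exponent of $\Vsem$ is strictly less than that of $\Vstr$.
\end{theorem}

\begin{proof}
Let $\ell=\log L$ and $s=\lfloor n\Delta/\log(4-2\alpha)\rfloor$. Build a complete decision tree of depth $s$, in which each node independently queries a uniform coordinate not yet queried on its path. Let $T_v$ be the set of coordinates queried before reaching node $v$. The $2^s$ leaves partition $\{0,1\}^n$ into subcubes of equal size. We first show that some tree satisfies
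\begin{align}
\sum_{\text{leaves }v}2^{|T_v\setminus B|}=O(n^2)\,(4-2\alpha)^s\quad\text{for all }B. \label{eq:spread}
\end{align}

Fix $B$. For a uniform $s$-element set $\Sigma$, define $w(T)=\E[2^{|\Sigma\setminus B|}\mid\Sigma\supseteq T]$. Counting the subsets of $\Sigma\setminus B$ gives
\begin{align*}
w(\emptyset)=\sum_i\binom si\frac{(n-k)_i}{(n)_i}\le(2-k/n)^s\le e\,(2-\alpha)^s.
\end{align*}
Exchanging at most $|T|$ elements at random turns $\Sigma$ into a uniform superset of $T$, so $w(T)\le2^{|T|}w(\emptyset)$. Put
\begin{align*}
\Phi_i=\frac1{2^{i+1}w(\emptyset)}\sum_{v\text{ at depth }i}w(T_v),
\end{align*}
so that $\Phi_0=1/2$. Given the queries at depths less than $i$, the variable $\Phi_{i+1}$ has mean $\Phi_i$. It is a sum of independent terms in $[0,1]$, one for each node at depth $i$. Since $e^{1/(i+2)}-1\le1/(i+1)$,
\begin{align*}
\E\,e^{\Phi_{i+1}/(i+2)}\le\E\,e^{\Phi_i/(i+1)}\le\dots\le e^{1/2}.
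\end{align*}
Thus $\Phi_s>(s+1)(n+1)$ with probability less than $2^{-n}$. A union bound over $B$ gives \eqref{eq:spread}.

Fix such a tree. For each leaf $v$, draw an independent uniform linear surjection $H_v$ from the $n-s$ coordinates outside $T_v$ to $\mathbb F_2^\ell$. To send $m$, choose a uniform leaf $v$, and then a uniform word of its subcube that $H_v$ maps to $m$. The receiver follows the tree and applies $H_v$. There is no error, and $X$ is uniform.

Call $v$ bad for $B$ if the columns of $H_v$ outside $B\cup T_v$ have rank less than $\ell$. Given any other leaf, $X_{B\cap T_v}$ is fixed and $X_{B\setminus T_v}$ is uniform, whatever the message. A uniform matrix is bad with probability at most $2^{\ell-(n-k)+|T_v\setminus B|}$, and conditioning on surjectivity only lowers this probability. By \eqref{eq:spread} and the choice of $s$, the expected number of bad leaves is $O(n^2)$. By \eqref{eq:tail}, some choice of maps has $O(n^2)$ bad leaves for every $B$. Then $\Vsem=O(n^2)2^{-s}$, which proves \eqref{eq:tree}.

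The converse is a version, for an arbitrary reference distribution, of the size bound for small-bias spaces in \cite{alon}. Use Lemma~\ref{lem:test} with $b=n$, $r=\lfloor k/2\rfloor$, $P=P_{X|M=m}$, $Q=P_X$, and the decoding set $\cS_m$ of message $m$. Every $U$ with $|U|\le k$ has $|\hat f(U)|\le2\Vsem$. By \eqref{eq:kernel},
\begin{align*}
P_{X|M=m}(\cS_m)-\langle P_X,q*\mathbf1_{\cS_m}\rangle\le2\Vsem\sqrt{|\cS_m|}.
\end{align*}
The decoding sets are disjoint. If the error is at most $1/2$, averaging over $m$ gives
\begin{align*}
\frac12-\frac{2^n}{L\binom nr}\le2\Vsem\sqrt{2^n/L}.
\end{align*}
The left side tends to $1/2$ when $R_s>1-h(\alpha/2)$, so the exponent is at most $(1-R_s)/2$. Under \eqref{eq:gap} this is less than $\min\{\Delta,R_s\}$, which Theorem~\ref{thm:wiretap} achieves for $\Vstr$.
\end{proof}

For example, at $\alpha=0.1$ and $R_s=0.72$, the optimal exponent is at least $0.18$ for $\Vstr$ and at most $0.14$ for $\Vsem$. As $\alpha\to0$, with $R_s$ near the lower end of \eqref{eq:gap}, the ratio of these two bounds tends to two. As $\alpha\to1$, the ratio of \eqref{eq:tree} to $\Delta$ tends to one. Since $\Vsem\ge\Vstr$, the tree code then approaches the limit set by Theorem~\ref{thm:wiretap} near capacity.

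Note: We have not determined the optimal exponent of $\Vsem$. Nor do we know whether near flatness can be dropped from the exact statement in Theorem~\ref{thm:wiretap}, or how far $\Delta_0$ can be increased. The proof of Lemma~\ref{lem:third} is specific to the binary alphabet.

\begin{thebibliography}{99}

\bibitem{cuff15}
P.~Cuff, ``A stronger soft-covering lemma and applications,'' arXiv:1508.01602, 2015.

\bibitem{ozarow-wyner}
L.~Ozarow and A.~Wyner, ``Wire-tap channel II,'' \emph{AT\&T Bell Lab. Tech. J.}, vol.~63, no.~10, 1984.

\bibitem{gcp}
Z.~Goldfeld, P.~Cuff, and H.~Permuter, ``Semantic-security capacity for wiretap channels of type II,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~7, 2016.

\bibitem{ptm}
M.~Bastani Parizi, E.~Telatar, and N.~Merhav, ``Exact random coding secrecy exponents for the wiretap channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~1, 2017.

\bibitem{yagli-cuff}
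S.~Yagli and P.~Cuff, ``Exact exponent for soft covering,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~10, 2019.

\bibitem{hpw}
X.~He, S.~S. Pradhan, and A.~Winter, ``On the strong converse exponent and error exponent of the classical soft covering,'' arXiv:2409.18307.

\bibitem{rao}
C.~R. Rao, ``Factorial experiments derivable from combinatorial arrangements of arrays,'' \emph{Suppl. J. Roy. Statist. Soc.}, vol.~9, 1947.

\bibitem{delsarte}
P.~Delsarte, ``An algebraic approach to the association schemes of coding theory,'' \emph{Philips Res. Rep. Suppl.}, no.~10, 1973.

\bibitem{alon}
N.~Alon, A.~Andoni, T.~Kaufman, K.~Matulef, R.~Rubinfeld, and N.~Xie, ``Testing $k$-wise and almost $k$-wise independence,'' in \emph{Proc. STOC}, 2007.

\bibitem{ashikhmin-barg}
A.~Ashikhmin and A.~Barg, ``Binomial moments of the distance distribution: Bounds and applications,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, no.~2, 1999.

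\bibitem{pathegama-barg}
M.~Pathegama and A.~Barg, ``Universally optimal (wiretap) codes,'' arXiv:2608.09040, 2026.

\bibitem{loomis-whitney}
L.~Loomis and H.~Whitney, ``An inequality related to the isoperimetric inequality,'' \emph{Bull. Amer. Math. Soc.}, vol.~55, 1949.

\bibitem{topsoe}
F.~Tops{\o}e, ``Some inequalities for information divergence and related measures of discrimination,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, no.~4, 2000.

\bibitem{btv}
M.~Bellare, S.~Tessaro, and A.~Vardy, ``Semantic security for the wiretap channel,'' in \emph{Proc. CRYPTO}, 2012.

\bibitem{boche}
H.~Boche, N.~Cai, Y.~Chen, and M.~Geitz, ``Cryptographic and information-theoretic security capacities for general arbitrarily varying wiretap channels,'' arXiv:2605.06751, 2026.

\bibitem{grs}
A.~Gabizon, R.~Raz, and R.~Shaltiel, ``Deterministic extractors for bit-fixing sources by obtaining an independent seed,'' \emph{SIAM J. Comput.}, vol.~36, no.~4, 2006.

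\bibitem{lin}
F.~Lin, M.~Cheraghchi, V.~Guruswami, R.~Safavi-Naini, and H.~Wang, ``Secret sharing with binary shares,'' in \emph{Proc. ITCS}, 2019.

\end{thebibliography}

\end{document}
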